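# Elementary Proofs of Condition Number and Two-level AMG Estimates for One-dimensional Multi-term Time Fractional Advection Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives short, self-contained proofs of the main estimates of Yue, Xu, Shu, Liu and Bu for the linear time-space finite element (FE) discretization of one-dimensional multi-term time fractional advection diffusion equations on a uniform spatial mesh. Firstly, the properties of the stiffness matrices are derived from the mean value theorem and the observation that a negative Rayleigh quotient would blow up under mesh halving. Secondly, the condition number estimation $\kappa\lesssim 1+\tau_n^{\alpha_0}h^{-2\gamma}$ follows in a few lines for all step sizes. Finally, uniform convergence of two-level algebraic multigrid (AMG) is proved for Gauss-Seidel and suitably damped Jacobi smoothing. Direct interpolation is treated under the original step size conditions, with $\tau_n\le1$ and a strong interpolatory connection at every fine point. Linear interpolation needs no step size condition. No Fourier transform, fractional Sobolev space or series expansion is used.

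**Keywords:** multi-term time fractional advection diffusion equations, time-space finite element, condition number estimation, two-level AMG

**2010 MSC:** 35R11, 65F10, 65F15, 65N55

## 1. Introduction

Discretizations of fractional differential equations produce dense linear systems, so the choice of a solver depends on knowing their conditioning. We consider the multi-term time fractional advection diffusion equation (MTFADE)

$$
\sum_{i=0}^s a_i\,{}_0^CD_t^{\alpha_i}u=K_1\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+K_2\frac{\partial^{2\gamma}u}{\partial|x|^{2\gamma}}+f,\qquad x\in(a,b),\ t\in(0,T],
$$

with given initial data and zero boundary values. The derivatives are of Caputo type in time and of Riesz type in space. The parameters satisfy $0<\alpha_s<\dots<\alpha_0<1$, $0<\beta<1/2<\gamma<1$, $a_i\ge0$ and $a_0,K_1,K_2>0$.

Yue et al. [1] discretized this problem by linear elements in time and space. Their principal result is the estimation

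$$
\kappa(\mathcal A^n_{h\tau})\lesssim1+\tau_n^{\alpha_0}h^{-2\gamma}
$$

for the coefficient matrix [1, Theorem 3]. It is accompanied by a uniform two-level AMG analysis [1, Theorems 4 and 5]. The proofs use lengthy Taylor estimates for the entries and row sums of the stiffness matrices, part of them taken from [2]. They also use the Fourier-based coercivity identity and the fractional Poincaré-Friedrichs inequality of Ervin and Roop [3].

Other approaches to such matrices are known. Ainsworth, McLean and Tran [4] and Ainsworth and Glusa [5] estimated condition numbers on general meshes within the theory of fractional Sobolev spaces. Liu et al. [6] computed the one-dimensional stiffness matrix in frequency space and settled its diagonal dominance by binomial series and telescoping. Chan, Chang and Sun [7], Pang and Sun [8], and Chen and Deng [9] proved two-grid convergence for diagonally dominant Toeplitz matrices by comparison with the discrete Laplacian. Chen et al. [10] analyzed the V-cycle for a tempered problem in a time-step dependent fractional norm.

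The aim of this note is to prove the three theorems of [1] by elementary calculus. The stiffness entries are fourth differences of one power function, and two properties of that function suffice. Its third derivative is positive and decreases to zero, which gives the signs and the sum of the entries. It is also homogeneous, which gives positive semidefiniteness by mesh halving.

The semidefiniteness itself is classical. It expresses the conditional definiteness of powers, usually proved by integral representations [11, 12]. We have not seen the mesh halving proof elsewhere. The telescoping step occurs in [6], and the abstract two-level argument is that of Ruge and Stüben [13, 14], which we reproduce in full.

Section 2 describes the matrices and proves their properties. Section 3 contains the condition number estimation and the two-level analysis, and Section 4 concludes.

We write $X\lesssim Y$ or $Y\gtrsim X$ if $X\le CY$ with $C$ independent of the step sizes and of the vectors involved, and $X\simeq Y$ if both directions hold. As in [1], constants may depend on the data of the problem.

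## 2. Time-space FE matrices for MTFADEs

### 2.1. Reminder on the scheme and on finite differences

Let $h=(b-a)/M$ with $M\ge2$, and let $\tau_n$ be the current time step. Vectors in $\mathbb R^{M-1}$ are extended by zero to sequences on $\mathbb Z$, and $\|\cdot\|$ is the Euclidean norm. Put

$$
(\Delta v)_i=v_{i+1}-v_i,\qquad(\delta^2v)_i=v_{i+1}-2v_i+v_{i-1},\qquad\delta^4=\delta^2\delta^2.
$$

For $\mu=\beta,\gamma$ and $l\in\mathbb Z$, define

$$
\Phi_\mu(x)=\frac{|x|^{3-2\mu}}{2\cos(\mu\pi)\Gamma(4-2\mu)},\qquad g^\mu_l=(\delta^4\Phi_\mu)(l).
$$

Let $g^0_0=2/3$, $g^0_{\pm1}=1/6$, and $g^0_l=0$ otherwise. The mass and stiffness matrices of [1] are then $M_h=h\,(g^0_{i-j})$ and $A_h^\mu=h^{1-2\mu}(g^\mu_{i-j})$. The coefficient matrix is

$$
\mathcal A:=\mathcal A^n_{h\tau}=(g_{i-j})_{i,j=1}^{M-1},\qquad g_l=c_0g_l^0+c_\beta g_l^\beta+c_\gamma g_l^\gamma,
$$

where

$$
c_0=h\sum_{i=0}^sa_i\frac{\Gamma(3-\alpha_0)}{\Gamma(3-\alpha_i)}\tau_n^{\alpha_0-\alpha_i},\quad
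c_\beta=\frac{K_1\Gamma(3-\alpha_0)}2\tau_n^{\alpha_0}h^{1-2\beta},\quad
c_\gamma=\frac{K_2\Gamma(3-\alpha_0)}2\tau_n^{\alpha_0}h^{1-2\gamma}.
$$

Since $h\le b-a$, $\beta<\gamma$ and $c_0\ge a_0h$, we have

$$
c_\beta\lesssim c_\gamma\lesssim\tau_n^{\alpha_0}h^{-2\gamma}c_0. \tag{1}
$$

For a finitely supported sequence $v$, write $q_\mu(v)=\sum_{i,j}g^\mu_{i-j}v_iv_j$. Clearly

$$
\tfrac13\|v\|^2\le q_0(v)\le\|v\|^2. \tag{2}
$$

We use two textbook facts. The first is the mean value theorem for differences. If $\varphi$ is continuous on $[x,x+m]$ and $m$ times differentiable in its interior, then the $m$-th difference of $\varphi$ on the nodes $x,x+1,\dots,x+m$ equals $\varphi^{(m)}(\xi)$ for some $\xi\in(x,x+m)$.

The second follows by expanding the squares. For a symmetric matrix $(b_{ij})$, finite or infinite with absolutely summable rows, and a finitely supported $v$,

$$
\sum_{i,j}b_{ij}v_iv_j=\sum_i\Big(\sum_jb_{ij}\Big)v_i^2-\sum_{i<j}b_{ij}(v_i-v_j)^2. \tag{3}
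$$

### 2.2. Characterizations of the stiffness and coefficient matrices

The following lemma is the only ingredient needed for the condition number.

**Lemma 1.** *Let $\mu=\beta$ or $\mu=\gamma$.*

1. *We have $g_l^\mu<0$ for $|l|\ge2$, $\ \Lambda_\mu:=\sum_{l\in\mathbb Z}|g_l^\mu|<\infty$, and $\sum_{l\in\mathbb Z}g^\mu_l=0$.*
2. *For every finitely supported $v$, $\ q_\mu(v)\ge\max\{0,-g_1^\mu\}\,\|\Delta v\|^2$.*

**Proof.** For $x>0$,

$$
\Phi_\mu'''(x)=\frac{1-2\mu}{2\cos(\mu\pi)\Gamma(2-2\mu)}\,x^{-2\mu}.
$$

The coefficient is positive, because $1-2\mu$ and $\cos(\mu\pi)$ have the same sign. Hence $\Phi_\mu^{(4)}<0$ on $(0,\infty)$, and the mean value theorem gives $g^\mu_{-l}=g_l^\mu<0$ for $l\ge2$.

Since $\Phi_\mu$ is even, the partial sums telescope to twice a third difference. For $k\ge1$ there is $\xi_k>k-1$ with

$$
\sum_{|l|\le k}g_l^\mu=2\big[\Phi_\mu(k+2)-3\Phi_\mu(k+1)+3\Phi_\mu(k)-\Phi_\mu(k-1)\big]=2\Phi_\mu'''(\xi_k).
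$$

This tends to $0$. The convergence is absolute, as all but three terms are negative. Property 1 is proved.

Apply (3) on $\mathbb Z$. The row sums vanish and the terms with $j-i\ge2$ contribute nonnegatively, so

$$
R(v):=\frac{q_\mu(v)}{\|\Delta v\|^2}\ge-g_1^\mu\qquad\text{for all finitely supported }v\ne0. \tag{4}
$$

It remains to show that $R(v)\ge0$. Summation by parts gives

$$
q_\mu(v)=\sum_{i,j}\Phi_\mu(i-j)\,(\delta^2v)_i\,(\delta^2v)_j. \tag{5}
$$

Now halve the mesh by setting $\hat v_{2i}=v_i$ and $\hat v_{2i+1}=(v_i+v_{i+1})/2$. Then

$$
(\delta^2\hat v)_{2i}=\tfrac12(\delta^2v)_i,\qquad(\delta^2\hat v)_{2i+1}=0,\qquad\|\Delta\hat v\|^2=\tfrac12\|\Delta v\|^2.
$$

Since $\Phi_\mu(2x)=2^{3-2\mu}\Phi_\mu(x)$, formula (5) yields $q_\mu(\hat v)=2^{1-2\mu}q_\mu(v)$. Therefore

$$
R(\hat v)=2^{2-2\mu}R(v),\qquad\text{where }2^{2-2\mu}>1.
$$

If $R(v)$ were negative, repeated halving would drive the quotient to $-\infty$, contradicting (4). ∎

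The rest of this section is used for the AMG analysis and for Remark 1.

The numerator of $g_1^\mu$ is $\psi(3-2\mu)$, where $\psi(p)=3^p-2^{p+2}+7$. As in [6, Lemma 2.2], note that $\psi'$ changes sign once, from negative to positive, and that

$$
\psi(2)=0,\qquad\psi'(2)=9\ln3-16\ln2<0,\qquad\psi(3)=2.
$$

Thus $\psi>0$ on $(1,2)$, and $\psi$ has a single zero $3-2\beta_0$ in $(2,3)$. It follows that $g_1^\gamma<0$, and that $g_1^\beta\le0$ exactly when $\beta\ge\beta_0$.

The two classes of step size conditions in [1] are built from the inequalities

$$
\frac{\tau_n^{\alpha_0}}{h^{2\gamma}}>\frac2{3K_2|g_1^\gamma|}\sum_{i=0}^s\frac{a_i}{\Gamma(3-\alpha_i)}, \tag{6}
$$

$$
\frac{K_1g_1^\beta}{K_2|g_1^\gamma|}\,h^{2(\gamma-\beta)}<\frac12. \tag{7}
$$

**Class 1.** $\beta\ge\beta_0$ and (6) holds. In this case (7) is automatic.

**Class 2.** $\beta<\beta_0$, and (6) and (7) hold.

Let $d=g_0$ be the diagonal entry of $\mathcal A$, and put $\Lambda=\sum_{l\in\mathbb Z}|g_l|$. By Lemma 1, $g_l<0$ for $|l|\ge2$ and $\sum_lg_l=c_0$.

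**Lemma 2.**

1. *For all step sizes, $d\simeq\Lambda\simeq c_0+c_\gamma$ and $d\,\|\Delta v\|^2\lesssim(\mathcal Av,v)$.*
2. *In Class 1 or Class 2 with $\tau_n\le1$, we have $-g_1\gtrsim d$ and $-g_2\gtrsim d$.*

**Proof.** Lemma 1, (2) and $\|\Delta v\|^2\le4\|v\|^2$ give

$$
(\mathcal Av,v)\ge\Big(\frac{c_0}{12}+|g_1^\gamma|c_\gamma\Big)\|\Delta v\|^2.
$$

Taking a unit coordinate vector and using (1), we get

$$
c_0+c_\gamma\lesssim d\le\Lambda\le c_0+\Lambda_\beta c_\beta+\Lambda_\gamma c_\gamma\lesssim c_0+c_\gamma.
$$

These two displays prove property 1.

For $\tau_n\le1$, condition (6) implies $c_0<3|g_1^\gamma|c_\gamma$, and hence $d\lesssim c_\gamma$. The left side of (7) equals $c_\beta g_1^\beta/(c_\gamma|g_1^\gamma|)$. It is either nonpositive or increasing in $h$, and among the values $h=(b-a)/M$ satisfying (7) there is a largest one. So it is bounded by some $\vartheta<1/2$ independent of the step sizes. Consequently,

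$$
-g_1=|g_1^\gamma|c_\gamma-\frac{c_0}6-c_\beta g_1^\beta\ge\Big(\frac12-\vartheta\Big)|g_1^\gamma|c_\gamma\gtrsim d,
\qquad-g_2\ge|g_2^\gamma|c_\gamma\gtrsim d.\qquad∎
$$

## 3. Condition number estimation and two-level AMG

### 3.1. Condition number estimation

**Theorem 1** ([1, Theorem 3]). *For all step sizes, $\mathcal A$ is positive definite and*

$$
\kappa(\mathcal A)\lesssim1+\tau_n^{\alpha_0}h^{-2\gamma}.
$$

**Proof.** By Lemma 1 and (2), $(\mathcal Av,v)\ge c_0q_0(v)\ge c_0\|v\|^2/3$. No eigenvalue exceeds the largest absolute row sum, which is at most $c_0+\Lambda_\beta c_\beta+\Lambda_\gamma c_\gamma$. Hence, by (1),

$$
\kappa(\mathcal A)\le3+3\,\frac{\Lambda_\beta c_\beta+\Lambda_\gamma c_\gamma}{c_0}\lesssim1+\tau_n^{\alpha_0}h^{-2\gamma}.\qquad∎
$$

In particular, $\kappa(\mathcal A)=\mathcal O(1)$ when $\tau_n=\mathcal O(h^\varrho)$ and $\varrho\alpha_0\ge2\gamma$. This is the switching criterion of the adaptive algorithm in [1].

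**Remark 1.** The estimation is sharp for $\tau_n\le T$. Take $k=\lfloor M/2\rfloor$ and $v_j=\max\{0,k-|j-k|\}$. Then $\|v\|^2\ge2k^3/3$, and (5) gives $q_\mu(v)=k^{3-2\mu}g_0^\mu$ for $\mu=\beta,\gamma$. Since $kh\simeq1$,

$$
\lambda_{\min}(\mathcal A)\lesssim c_0+c_\beta k^{-2\beta}+c_\gamma k^{-2\gamma}\lesssim h.
$$

On the other hand, $\lambda_{\max}(\mathcal A)\ge d\gtrsim h+\tau_n^{\alpha_0}h^{1-2\gamma}$ by Lemma 2.

### 3.2. Convergence analysis of two-level AMG

Split $\{1,\dots,M-1\}$ into coarse points $C$ and fine points $F$. Let $\mathcal P$ be an interpolation that acts as the identity on $C$. The two-level V(0,1)-cycle has the iteration matrix

$$
\mathcal M_{h,H}=\mathcal S\mathcal K,\qquad\mathcal K=I-\mathcal P(\mathcal P^T\mathcal A\mathcal P)^{-1}\mathcal P^T\mathcal A,\qquad\mathcal S=I-Q^{-1}\mathcal A.
$$

Errors are measured in the energy norm $\|v\|_1=(\mathcal Av,v)^{1/2}$. We consider two smoothers.

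- **Gauss-Seidel.** Here $Q$ is the lower triangular part of $\mathcal A$, including the diagonal, in any ordering of the unknowns.
- **Damped Jacobi.** Here $Q=(d/\omega)I$ with a fixed $\omega\in(0,2/\eta)$, where $\eta\ge\lambda_{\max}(\mathcal A)/d$ is independent of the step sizes. Such an $\eta$ exists because $\lambda_{\max}(\mathcal A)\le\Lambda\lesssim d$.

We also consider the two interpolations of [1].

**Direct interpolation.** Each $i\in F$ has an interpolatory set $P_i\subset C$, and

$$
(\mathcal Pe_C)_i=\sum_{k\in P_i}w_{ik}e_k,\qquad w_{ik}=-\nu_i\frac{g_{i-k}}d,\qquad
\nu_i=\frac{\sum_{1\le j\le M-1,\ j\ne i}g_{i-j}}{\sum_{k\in P_i}g_{i-k}}.
$$

For a fixed $\theta\in(0,1]$, we require

$$
\max_{k\in P_i}|g_{i-k}|\ge\theta|g_1|\qquad\text{for every }i\in F. \tag{8}
$$

**Linear interpolation** (the modified interpolation of [1]). No two fine points are adjacent, and $(\mathcal Pe_C)_i=(e_{i-1}+e_{i+1})/2$ for $i\in F$, with $e_0=e_M=0$.

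**Remark 2.** The statement of [1, Theorem 4] mentions neither $\tau_n\le1$ nor a condition on the splitting, but its proof uses both. The first enters through [1, Theorem 2]. The second is the assumption that $P_i$ contains $i-1$ or $i+1$, which implies (8) with $\theta=1$. We make both hypotheses explicit. Condition (8) also covers every splitting in which each fine point interpolates from a strong connection with tolerance $\theta$.

**Theorem 2** (cf. [1, Theorems 4 and 5]). *Let $\mathcal S$ be one of the two smoothers above, and assume one of the following.*

*(a) $\mathcal P$ is the direct interpolation, (8) holds, $\tau_n\le1$, and the conditions of Class 1 or Class 2 hold.*

*(b) $\mathcal P$ is the linear interpolation, and the step sizes are arbitrary.*

*Then there are constants $\sigma_2\ge1>\sigma_1>0$, independent of $h$ and $\tau_n$, such that for all $e\in\mathbb R^{M-1}$*

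$$
\|\mathcal Se\|_1^2\le\|e\|_1^2-\frac{\sigma_1}d\|\mathcal Ae\|^2, \tag{9}
$$

$$
d\,\|e-\mathcal Pe_C\|^2\le\sigma_2\|e\|_1^2. \tag{10}
$$

*Consequently, $\|\mathcal M_{h,H}\|_1\le\sqrt{1-\sigma_1/\sigma_2}$.*

**Proof.** We may always decrease $\sigma_1$ and increase $\sigma_2$, so it suffices to find positive constants.

*Smoothing property (9).* With $y=Q^{-1}\mathcal Ae$,

$$
\|e\|_1^2-\|\mathcal Se\|_1^2=\big((Q+Q^T-\mathcal A)y,y\big).
$$

For Jacobi, the right side is at least $d(2/\omega-\eta)\|y\|^2=\omega(2-\omega\eta)\|\mathcal Ae\|^2/d$. For Gauss-Seidel, it equals $d\|y\|^2$. All absolute row and column sums of $Q$ are then at most $\Lambda$, so $\|\mathcal Ae\|=\|Qy\|\le\Lambda\|y\|\lesssim d\|y\|$. This proves (9).

*Accuracy property (10), case (a).* By Lemma 2, $g_l<0$ for all $l\ne0$. So the $i$-th row sum of $\mathcal A$ satisfies $r_i\ge\sum_{l\in\mathbb Z}g_l=c_0>0$. By (8) and Lemma 2,

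$$
\nu_i=\frac{d-r_i}{\sum_{k\in P_i}|g_{i-k}|}\le\frac d{\theta|g_1|}\le\sigma_2
$$

for a suitable constant $\sigma_2\ge1$. The numbers $w_{ik}$ $(k\in P_i)$ and $r_i/d$ are nonnegative and sum to one, and

$$
(e-\mathcal Pe_C)_i=\sum_{k\in P_i}w_{ik}(e_i-e_k)+\frac{r_i}de_i.
$$

Convexity of the square gives

$$
d\,(e-\mathcal Pe_C)_i^2\le\sigma_2\sum_{k\in P_i}|g_{i-k}|(e_i-e_k)^2+r_ie_i^2.
$$

Sum over $i\in F$. Each pair $\{i,k\}$ occurs at most once, so identity (3) for $\mathcal A$ bounds the total by $\sigma_2\|e\|_1^2$.

*Accuracy property (10), case (b).* For $i\in F$,

$$
(e-\mathcal Pe_C)_i^2\le\tfrac12(e_i-e_{i-1})^2+\tfrac12(e_i-e_{i+1})^2.
$$

No two fine points are adjacent, so Lemma 2 gives $d\|e-\mathcal Pe_C\|^2\le\frac d2\|\Delta e\|^2\lesssim\|e\|_1^2$.

*Convergence.* The matrix $\mathcal K$ is the $\mathcal A$-orthogonal projection onto the $\mathcal A$-orthogonal complement of the range of $\mathcal P$. For $e=\mathcal Kv$, (10) therefore gives

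$$
\|e\|_1^2=(\mathcal Ae,e-\mathcal Pe_C)\le\sqrt{\sigma_2/d}\;\|\mathcal Ae\|\,\|e\|_1.
$$

Thus $\|\mathcal Ae\|^2/d\ge\|e\|_1^2/\sigma_2$. By (9),

$$
\|\mathcal S\mathcal Kv\|_1^2\le\Big(1-\frac{\sigma_1}{\sigma_2}\Big)\|\mathcal Kv\|_1^2\le\Big(1-\frac{\sigma_1}{\sigma_2}\Big)\|v\|_1^2.\qquad∎
$$

**Remark 3.** In Class 1 or Class 2 with $\tau_n\le1$, every fixed $\omega\in(0,1]$ is admissible. This includes the undamped Jacobi relaxation used in [1]. To see it, put $S_l=\sum_i(v_i+v_{i+l})^2$. Summing the inequality

$$
(x+y)^2+(y+z)^2+(x+z)^2\ge x^2+y^2+z^2
$$

over the triples $(v_i,v_{i+1},v_{i+2})$ gives $2S_1+S_2\ge3\|v\|^2$. Since $\sum_{l\ne0}|g_l|=d-c_0$, Lemma 2 yields

$$
2d\|v\|^2-(\mathcal Av,v)=c_0\|v\|^2+\sum_{l\ge1}|g_l|S_l\ge\tfrac32\min\{|g_1|,|g_2|\}\,\|v\|^2\gtrsim d\|v\|^2.
$$

Hence one can take $\eta<2$ independently of the step sizes.

## 4. Conclusion

The condition number estimation of [1] reduces to Lemma 1, whose proof consists of the mean value theorem, a telescoping sum and one rescaling. The advection and diffusion terms are handled together, whether or not the stiffness matrix is diagonally dominant.

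The same lemma supplies what the classical two-level argument needs. For direct interpolation, it recovers the result of [1] under the hypotheses used in the original proof. For linear interpolation, it removes the restriction $h\le1/7$ and both classes of step size conditions from [1, Theorem 5]. As in [1], the analysis concerns uniform spatial meshes and two-level cycles.
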